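\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\bigO}{\mathrm{O}}
\newcommand{\tO}{\widetilde{\mathrm{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\algbox}[2]{\bigskip\noindent\textsc{#1}\par\nopagebreak\smallskip
\noindent\fbox{\parbox{0.97\textwidth}{#2}}\bigskip}

\begin{document}

\title{Optimal Row Sampling for the Randomized Kaczmarz Method\\ via Gaussian Test Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized Kaczmarz method solves a consistent $m\times n$ system by projecting onto equations drawn from a fixed distribution. Let $R_*$ be the number of projections that the best distribution needs to reduce the error by a constant factor. That distribution solves a semidefinite program, the E-optimal design problem, which has been regarded as much harder than the linear system. We compute a distribution within a factor $1+\varepsilon$ of optimal in $\tO(mn+nR_*)$ operations. Up to logarithms, this is the cost of reading the matrix and solving one system with the optimal distribution already known. The output serves every right-hand side, and no selection rule, greedy or otherwise, has a worst case halving time that is better by more than a factor $\bigO(\log m)$. The main step is a dimension reduction that replaces the semidefinite program by polylogarithmically many regression problems, each with one Gaussian right-hand side. With known regression solvers, it also gives E-optimal designs in time $\tO(mn+n^{2.5})$ and the fastest mixing Markov process on a graph in almost linear time, both to within a factor $1+\varepsilon$.
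\end{abstract}

\section{Introduction}

The Kaczmarz method~\cite{K37} solves a consistent system $Ax=b$ by reading one equation at a time and moving to the nearest point that satisfies it. Let $A$ be a real $m\times n$ matrix of full column rank, and let $x_\star$ be the solution. Rescaling an equation does not affect the method, so we may take the rows $a_1,\dots,a_m$ to be unit vectors. An iteration is then
$$
x_{k+1}=x_k+\big(b[i]-\pr{a_i}{x_k}\big)a_i,
$$
where brackets denote coordinates. It costs $\bigO(n)$ operations, and its only freedom is the index $i$. We ask how well the indices can be chosen, and how much work it takes to choose them that well.

\subsection{Randomized Kaczmarz}

Suppose that the indices are drawn independently from a probability vector $p$, and set
$$
M(p)=\sum_{i=1}^m p[i]\,a_ia_i^T,\qquad R(p)=\frac1{\lambda_{\min}(M(p))}.
$$
The theorem of Strohmer and Vershynin~\cite{SV09}, applied to the rows $\sqrt{p[i]}\,a_i$, gives
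\begin{equation}\label{eq:SV}
\E\|x_k-x_\star\|_2^2\le\Big(1-\frac1{R(p)}\Big)^k\|x_0-x_\star\|_2^2 .
\end{equation}
Since $\E(x_k-x_\star)=(I-M(p))^k(x_0-x_\star)$, the reverse inequality holds with exponent $2k$ for the worst $x_0$. Thus $R(p)$ determines the worst case rate to within a factor of two.

In~\cite{SV09} the probabilities are proportional to the squared norms of the rows before normalization. This choice depends on an arbitrary scaling~\cite{CHJ09} and can be poor. If $A$ is the identity matrix with its first row repeated many times, it gives $R(p)=m$, although $R(p)=n$ is possible.

One remedy is to look for equations with large residuals~\cite{NSL16,DHN17}. Eldar and Needell~\cite{EN11} proposed to make this affordable by a preprocessing step, of cost $\bigO(mn\log n)$ and shared by all right-hand sides, which stores a Johnson-Lindenstrauss sketch of the rows. Their bound on the resulting gain has an additive error that does not decrease with the residual, so the guaranteed rate remains that of~\cite{SV09}. They also discuss the other remedy, which is to optimize the distribution, and set it aside as too complex.

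The best distribution attains
\begin{equation}\label{eq:Rstar}
R_*=\min_p R(p).
\end{equation}
Taking traces shows that $R_*\ge n$. Dai, Soltanalian and Pelckmans~\cite{DSP14} wrote~\eqref{eq:Rstar} as a semidefinite program; see also~\cite{AWL14,GR15}. In statistics it is the E-optimal design problem~\cite{P93}. Equivalently, one minimizes $\sum_iw[i]$ over $w\ge0$ subject to the covering constraint $M(w)\succeq I$.

We know of no earlier algorithm that solves this program in nearly linear time, even when $R_*=\bigO(n)$. The standard guarantee for matrix multiplicative weights~\cite{AK16} calls for about $R_*$ passes over $A$, and that for the width-independent method of~\cite{EMN22} calls for about $n$. The nearly linear solvers for positive semidefinite programs~\cite{ALO16} treat the opposite constraint $M(w)\preceq I$. A solver for both kinds of constraint was announced in~\cite{JLLPT20}, but its authors later reported an error. The closest result is due to Jambulapati et al.~\cite{JLMSST23}, who nearly minimize the condition number of $M(w)$ in time $\tO(\nnz(A)\kappa_*^{1.5})$, where $\kappa_*$ is the minimum. This gives a constant factor approximation to~\eqref{eq:Rstar} when $\kappa_*$ is bounded. In general it guarantees only $R(p)=\bigO(n\kappa_*)$, and $\kappa_*$ can be of order $R_*$.

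\subsection{Optimized approach}

We show that optimizing the distribution is essentially no harder than using it. Given $A$ alone, our algorithm finds, with probability at least $1-\zeta$, a distribution with
\begin{equation}\label{eq:main}
R(p)\le(1+\varepsilon)R_*\qquad\text{in}\qquad \tO(mn+nR_*)\ \text{operations}
\end{equation}
(Theorem~\ref{thm:main}). In our bounds, $\tO$ hides factors polynomial in $1/\varepsilon$ and $\log(mR_*/\zeta)$. Afterwards every system with the matrix $A$ is solved by the plain randomized method, at $\bigO(n)$ operations per projection. Adaptive selection can add little to this: from some starting point, every sequence of projections needs $R_*/(16\log 2m)$ steps to halve the error (Corollary~\ref{cor:adaptive}).

The bound~\eqref{eq:main} comes from a reduction of the semidefinite program to $\tO(1)$ regression problems in $n$ variables (Theorem~\ref{thm:reduction}). Other regression solvers can be substituted. In Section~\ref{sec:other} we obtain the runtimes $\tO(mn+n^{2.5})$ and $\tO(\nnz(A)\sqrt{R_*})$, and almost linear time for incidence matrices of graphs. In particular, the preprocessing costs $\tO(mn)$, as envisaged in~\cite{EN11}, whenever $m\ge\min\{R_*,n^{1.5}\}$.

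The new part is the reduction in Lemmas~\ref{lem:share} and~\ref{lem:fit}. The Gaussian estimate behind it is the one used for semidefinite rounding by Nemirovski, Roos and Terlaky~\cite{NRT99}. The outer loop is matrix multiplicative weights, where Gaussian sketches are familiar~\cite{AK16,CDST19}. Our regression solver pairs stochastic gradient steps with sampled multiplicative updates, in the spirit of~\cite{CHW12}. Sketches that sample rows by the size of their residuals appear in~\cite{BLL21}, and exact sampling as a way to reuse a sketch on adaptive queries appears in~\cite{CJJS24}.

\section{Implementation and Runtime}\label{sec:imp}

Except in Corollary~\ref{cor:adaptive}, we now assume only that $0<\|a_i\|_2\le1$ and $m\ge2$. After a common rescaling this covers E-optimal design for arbitrary vectors. We count operations on real numbers, with elementary functions and standard random variates at unit cost. Logarithms are natural.

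For weights $w\in\mathbb R^m_{\ge0}$ write $|w|=\sum_iw[i]$ and
$$
G(w)=(I+M(w))^{-1},\qquad L(x;w,z)=2\pr zx-\|x\|_2^2-\sum_iw[i]\pr{a_i}x^2 .
$$
Then
\begin{equation}\label{eq:var}
\max_xL(x;w,z)=z^TG(w)z\le\|z\|_2^2 .
\end{equation}
Given a budget $B$ for $|w|$, we want the largest eigenvalue of $G(w)$ to be small. It will be enough to make $\tr(YG(w))$ small for a few positive semidefinite matrices $Y$. This trace is the mean of~\eqref{eq:var} over a \emph{test vector} $z\sim N(0,Y)$, which suggests a dimension reduction.

\begin{lemma}[Johnson-Lindenstrauss~\cite{JL84,DG03}]\label{lem:JL}
Let $\Phi$ have $d$ rows and independent $N(0,1/d)$ entries, and let $0<\rho<1$. For every fixed vector $y$,
$$
e^{-\rho}\|y\|_2^2\le\|\Phi y\|_2^2\le e^{\rho}\|y\|_2^2
$$
with probability at least $1-2e^{-cd\rho^2}$, where $c>0$ is an absolute constant.
\end{lemma}

A one-sided estimate survives even for $d=1$. If $\xi_1,\dots,\xi_m$ are centered Gaussians with variances at most $\sigma^2$, then $\E\exp(\xi_i^2/4\sigma^2)\le\sqrt2$, and Jensen's inequality gives
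\begin{equation}\label{eq:max}
\E\max_i\xi_i^2\le\ell\sigma^2,\qquad \ell:=4\log(2m).
\end{equation}

Lemma~\ref{lem:JL} does not justify replacing $Y$ by a few samples, because weights fitted to those samples depend on them and may be useless in other directions. We therefore work with the penalized problem
\begin{equation}\label{eq:f}
f_\beta(w,z)=\max_x\big\{L(x;w,z)-\beta\|Ax\|_\infty^2\big\},\qquad\beta>0.
\end{equation}
By the minimax theorem, the penalty amounts to granting each test vector additional weights of its own, of total size $\beta$. It also keeps the residuals bounded. Indeed, the maximizer $x^\circ$ is optimal among its multiples, so $\|x^\circ\|_2\le\|z\|_2$ and
\begin{equation}\label{eq:xo}
\|x^\circ\|_2^2+\sum_iw[i]\pr{a_i}{x^\circ}^2+\beta\|Ax^\circ\|_\infty^2=\pr z{x^\circ}\le\|z\|_2^2 .
\end{equation}
Bounded residuals will let us learn good weights from few test vectors. Lemma~\ref{lem:share} will then exchange the private budgets $\beta$ for one shared budget $\ell\beta$. What remains is the original problem with a much smaller budget, and we repeat.

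We need only a loose solution of~\eqref{eq:f}. A \emph{test solver} with accuracy $\delta\in(0,1]$ and width $\kappa$ is a procedure that, given $(w,z,\beta)$, returns a random $x$ with
\begin{equation}\label{eq:solver}
\beta\|Ax\|_\infty^2\le\kappa\|z\|_2^2\quad\text{always},\qquad \E L(x;w,z)\ge f_\beta(w,z)-\delta\|z\|_2^2 .
\end{equation}
By homogeneity it suffices to treat unit vectors $z$.

\subsection{Implementation}

The algorithm has three parts. The first chooses the covariances $Y$ and searches for the budget.

\algbox{Design}{
\textsc{Input:} matrix $A$, parameters $\varepsilon,\zeta\in(0,1)$

\textsc{Output:} sampling distribution $p$
\begin{description}
\item[Initialize:] Set $\theta=\varepsilon/110$ and $B=n$.
\item[Cover:] Set $T=\lceil\theta^{-2}\log(8B/\zeta)\rceil$, $E_0=I$ and $\Psi_0=n$. For $t=1,\dots,T$, let
$$
w^{(t)}=\textsc{Fit}(E_{t-1}/\Psi_{t-1},B),\qquad E_t=\exp\Big(\theta\sum_{s\le t}G(w^{(s)})\Big),
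$$
and compute an estimate $\Psi_t$ that satisfies $\tr E_t\le\Psi_t\le4\tr E_t$ except with probability $\zeta/(8BT)$.
\item[Stop:] If $\log\Psi_T\le\frac23\theta T$, return $p=\bar w/|\bar w|$, where $\bar w=\frac1T\sum_tw^{(t)}$. Otherwise double $B$ and repeat the Cover step.
\end{description}}

The second part fits weights to one covariance, using any test solver.

\algbox{Fit}{
\textsc{Input:} covariance $Y$, budget $B\ge1$

\textsc{Output:} weights $w_J$
\begin{description}
\item[Initialize:] Set $w_0=0$ and $B_j=\theta^jB$, and let $J$ be the least integer with $B_J\le\theta$. Take a test solver with accuracy $\delta=\theta/(2J)$, and let $\kappa$ be its width. Set $D=\kappa\ell/\theta$, $\eta=\delta/D^2$ and $N=\lceil2D^2\delta^{-2}\log m\rceil$. Repeat the following for $j=0,\dots,J-1$.
\item[Train:] Let $p_1$ be uniform. For $k=1,\dots,N$, draw a fresh $z_k\sim N(0,Y)$, let $x_k$ be the output of the solver on $(w_j+B_jp_k,\ z_k,\ B_{j+1}/\ell)$, and set
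$$
\gamma_k[i]=B_j\pr{a_i}{x_k}^2,\qquad p_{k+1}[i]\propto p_k[i]\,e^{\eta\gamma_k[i]} .
$$
\item[Update:] Set $w_{j+1}=w_j+\frac{B_j}N\sum_{k=1}^Np_k$.
\end{description}}

The third part is a test solver built from Kaczmarz steps.

\algbox{Test}{
\textsc{Input:} weights $w$, unit vector $z$, penalty $\beta$, accuracy $\delta$

\textsc{Output:} vector $x$
\begin{description}
\item[Initialize:] Set $W=1+|w|+\beta$, $\alpha=\delta/(24W)$, $S=\lceil96W/\delta^2\rceil$ and $\kappa=(16\log m+64)/\delta$. Set $x_0=0$ and $v_0=(1,\dots,1)$. Repeat the next three steps for $s=0,\dots,S-1$.
\item[Select:] Set $q_s[i]=\frac12\big(v_s[i]/|v_s|+1/m\big)$, and draw $i_s$ with probabilities proportional to $w+\beta q_s$.
\item[Project:] Set $x_{s+1}=x_s+\alpha(z-x_s)-\alpha(W-1)\pr{a_{i_s}}{x_s}a_{i_s}$.
\item[Reinforce:] Give each row $i$ an independent Poisson number of \emph{hits}, with mean $\mu_s[i]=\frac\beta S\pr{a_i}{x_s}^2$. Obtain $v_{s+1}$ by doubling $v_s[i]$ once for each hit on row $i$.
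\item[Check:] Let $\bar x=\frac1S\sum_{s<S}x_s$. Return $\bar x$ if $\beta\|A\bar x\|_\infty^2\le\kappa$ and $L(\bar x;w,z)\ge0$. Otherwise return $0$.
\end{description}}

\noindent\textbf{Remarks. 1.} The right-hand side $b$ is never used. The Project step is an underrelaxed Kaczmarz step for $Ax=0$, together with a small pull toward $z$.

\textbf{2.} The matrices $G(w)$ and $E_t$ are never formed, and the Reinforce step does not compute all $m$ residuals. We explain both points next.

\subsection{Runtime}\label{sec:run}

We will see that $B$ stays below $2R_*$ with high probability. If $\kappa$ is polynomial in $\log m$ and $1/\delta$, then $T$, $J$, $N$ and the number of doublings are all $\tO(1)$. The work therefore consists of $\tO(1)$ test vectors, trace estimates, products with $A$ and calls to the test solver. In every call $|w|\le(1+2\theta)B$ and $\theta^2/\ell\le\beta\le B$.

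\medskip\noindent\textbf{Linear solves.} By a linear solve we mean finding $y$ with $\|(I+M(w))y-v\|_2\le\xi\|v\|_2$. This condition can be checked, and it implies $\|y-G(w)v\|_2\le\xi\|v\|_2$. Consider the equations $\sqrt{w[i]}\pr{a_i}y-r[i]=0$ in the unknowns $(y,r)$. The solution nearest to $(v,0)$ has $y=G(w)v$. The matrix of this system has all its singular values at least $1$ and squared Frobenius norm at most $m+|w|$. Start the randomized Kaczmarz method at $(v,0)$, with the probabilities of~\cite{SV09}, and apply~\eqref{eq:SV} in the row space. With probability at least $1/2$ it completes a linear solve in
$$
\bigO\big(n(m+|w|)\log((2+|w|)/\xi)\big)
$$
operations. We repeat it until the check succeeds.

\medskip\noindent\textbf{Test vectors.} Up to a known scalar, a test vector is $z=e^Xg$, where $g$ is standard Gaussian and $X=\frac\theta2\sum_{s\le t}G(w^{(s)})$. Here $0\preceq X\preceq rI$ with $r=\theta T/2$. We sum the Taylor series to degree $\bigO(r+\log(2/\delta))$, using at most $T$ linear solves for each product with $X$. If each product $Xy$ has error at most $\xi\|y\|_2$, then by induction the $k$th term has error at most $((r+\xi)^k-r^k)\|g\|_2/k!$. These errors sum to at most $e^r(e^\xi-1)\|g\|_2$. Since $\|z\|_2\ge\|g\|_2$, we obtain $\tilde z$ with $\|\tilde z-z\|_2\le\delta\|z\|_2$ from $\tO(1)$ linear solves, each with $\log(1/\xi)=\tO(1)$.

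Run a solver with accuracy $\delta$ and width $\kappa$ on $\tilde z$, and replace its output by $0$ if $L(x;w,\tilde z)<0$. Then $\|x\|_2\le2\|\tilde z\|_2\le4\|z\|_2$, so $L(x;w,z)\ge L(x;w,\tilde z)-8\delta\|z\|_2^2$. Evaluating at $x^\circ$ gives $f_\beta(w,\tilde z)\ge f_\beta(w,z)-2\delta\|z\|_2^2$. Hence $x$ satisfies~\eqref{eq:solver} for the exact vector $z$, with accuracy $14\delta$ and width $4\kappa$. After adjusting these constants, we may analyze \textsc{Fit} as if its test vectors were exact.

The variable $\|e^Xg\|_2^2$ has mean $\tr E_t$ and variance at most $2(\tr E_t)^2$. For $\Psi_t$ we can therefore take twice a median of means of $\bigO(\log(8BT/\zeta))$ samples, each computed to one percent accuracy.

\medskip\noindent\textbf{Hits.} Pad $A$ with zero rows, and place the rows at the leaves of a binary tree of height $h=\lceil\log_2m\rceil$. In each call to \textsc{Test}, draw a fresh $d\times2^h$ matrix $\Phi$ as in Lemma~\ref{lem:JL}, with $\rho=1/(2h+1)$ and $d=\lceil Ch^2\log(mS/\delta)\rceil$ for a large constant $C$. For a node $u$, let $A_u$ consist of the rows below $u$, and let $\Phi_u$ consist of the corresponding columns of $\Phi$. We store $\Phi_uA_u$ at $u$. Each of these matrices is the sum of those at the children, so the tree is built in $\bigO(dmn)$ operations. For the current iterate $x_s$, define
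$$
U_u=e^{2\rho k}\|\Phi_uA_ux_s\|_2^2\ \text{ at a node of height }k\ge1,\qquad U_i=\pr{a_i}{x_s}^2\ \text{ at the leaf }i.
$$
Release at the root a Poisson number of particles, with mean $\frac\beta SU_{\rm root}$. Independently, each particle moves from a node $u$ to a child $u'$ with probability $U_{u'}/U_u$, and disappears with the remaining probability. A particle that reaches a leaf is a hit. We abort and return $0$ if the two probabilities at a visited node sum to more than one, or if the call needs more than $90m/\delta$ particles in all.

Each value $U_u$ costs $\bigO(dn)$ and is computed only when needed. Partial sums of $w$ and $v_s$, kept in the same tree, give the Select step in $\bigO(h)$ operations. A call to \textsc{Test} thus always ends within
\begin{equation}\label{eq:cost}
\bigO\big(dn(S+hm/\delta)\big)=\tO(mn+nB)
\end{equation}
operations. Lemma~\ref{lem:test} accounts for the errors of the sketch and for aborted calls.

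\section{Analytical Justification}\label{sec:just}

Fix $Y\succeq0$. The best value that can be reached from $w$ with a further budget $\beta$ is
$$
F_\beta(w)=\min\big\{\tr(YG(w+u)):\ u\ge0,\ |u|\le\beta\big\}.
$$
The function $w\mapsto\tr(YG(w))$ is convex, and its $i$th partial derivative is
\begin{equation}\label{eq:der}
-a_i^TG(w)YG(w)a_i\in[-\tr Y,0].
\end{equation}
Consequently $F_\beta$ is convex, and the minimum is attained by some $u$ with $|u|=\beta$. We begin with the exchange of private budgets for a shared one.

\begin{lemma}\label{lem:share}
If $z\sim N(0,Y)$, then $F_{\ell\beta}(w)\le\E f_\beta(w,z)$ for all $w\ge0$ and $\beta>0$.
\end{lemma}

\noindent\textbf{Remark.} The logarithm multiplies only the budget, and the objective value suffers no loss. This is what permits a final factor of $1+\varepsilon$.

\begin{proof}
Let $u$ attain $F_{\ell\beta}(w)$, and put $K=G(w+u)$ and $\sigma_i^2=a_i^TKYKa_i$. By~\eqref{eq:der}, first order optimality of $u$ says that
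$$
\sum_iu[i]\sigma_i^2=\ell\beta\max_i\sigma_i^2 .
$$
Use $x=Kz$ in~\eqref{eq:f}. Since $L(Kz;w+u,z)=z^TKz$, we get
$$
f_\beta(w,z)\ge z^TKz+\sum_iu[i]\pr{a_i}{Kz}^2-\beta\max_i\pr{a_i}{Kz}^2 .
$$
The variable $\pr{a_i}{Kz}$ is a centered Gaussian with variance $\sigma_i^2$. By~\eqref{eq:max}, the last two terms together have nonnegative mean. The first has mean $\tr(YK)=F_{\ell\beta}(w)$.
\end{proof}

\begin{lemma}\label{lem:fit}
If $\tr Y\le1$, then the output of \textsc{Fit} satisfies
$$
|w_J|\le(1+2\theta)B\qquad\text{and}\qquad\E\tr(YG(w_J))\le F_B(0)+2\theta .
$$
\end{lemma}

\begin{proof}
The first claim holds because $|w_J|=\sum_{j<J}\theta^jB$. For the second we show that, conditionally on $w_j$,
\begin{equation}\label{eq:stage}
\E F_{B_{j+1}}(w_{j+1})\le F_{B_j}(w_j)+2\delta .
\end{equation}
Write $L_k=L(x_k;w_j+B_jp_k,z_k)$. The vector $z_k$ is independent of $p_k$, so~\eqref{eq:solver} and Lemma~\ref{lem:share} give $\E L_k\ge\E F_{B_{j+1}}(w_j+B_jp_k)-\delta$. By convexity,
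\begin{equation}\label{eq:lower}
\frac1N\sum_k\E L_k\ge\E F_{B_{j+1}}(w_{j+1})-\delta .
\end{equation}
Next, let $p^*$ be a probability vector such that $u=B_jp^*$ attains $F_{B_j}(w_j)$. Since $L$ is affine in the weights, \eqref{eq:var} gives
\begin{equation}\label{eq:upper}
L_k\le z_k^TG(w_j+B_jp^*)z_k+\pr{\gamma_k}{p^*-p_k}.
\end{equation}
The first term on the right has mean $F_{B_j}(w_j)$. For the second, \eqref{eq:solver} gives $0\le\gamma_k[i]\le D\|z_k\|_2^2$, and so by Hoeffding's lemma
$$
\log\sum_ip_k[i]e^{\eta\gamma_k[i]}\le\eta\pr{\gamma_k}{p_k}+\tfrac18\eta^2D^2\|z_k\|_2^4 .
$$
The left sides sum to $\log\big(\frac1m\sum_i\exp(\eta\sum_k\gamma_k[i])\big)$, which is at least $\eta\sum_k\pr{\gamma_k}{p^*}-\log m$. Since $\E\|z_k\|_2^4=(\tr Y)^2+2\tr Y^2\le3$, we obtain
$$
\frac1N\sum_k\E\pr{\gamma_k}{p^*-p_k}\le\frac{\log m}{\eta N}+\frac{3\eta D^2}8\le\delta .
$$
Together with~\eqref{eq:lower} and~\eqref{eq:upper}, this proves~\eqref{eq:stage}.

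Summing over the stages gives $\E F_{B_J}(w_J)\le F_B(0)+2J\delta=F_B(0)+\theta$. Finally, \eqref{eq:der} shows that $\tr(YG(w_J))\le F_{B_J}(w_J)+B_J$, and $B_J\le\theta$.
\end{proof}

We can now pass from averages over $Y$ to the worst direction.

\begin{theorem}\label{thm:reduction}
Run \textsc{Design} with any test solver whose width is polynomial in $\log m$ and $1/\delta$. With probability at least $1-\zeta/2$, it stops with $B<2R_*$ and returns $p$ with $R(p)\le(1+\varepsilon)R_*$. In that event it uses $\tO(1)$ calls to the test solver, linear solves, products with $A$ and vector operations.
\end{theorem}

\begin{proof}
Fix $B$ and put $\nu=B/R_*$. An optimal distribution $p_*$ satisfies $G(Bp_*)\preceq(1+\nu)^{-1}I$, so $F_B(0)\le\tr Y/(1+\nu)$ for every $Y$. Let
$$
\chi_t=\frac{\tr(E_{t-1}G(w^{(t)}))}{\tr E_{t-1}}\in[0,1].
$$
If $\Psi_{t-1}$ is accurate, then the covariance passed to \textsc{Fit} has trace in $[\frac14,1]$. In that case Lemma~\ref{lem:fit} bounds the conditional mean of $\chi_t$, given everything before the call, by $(1+\nu)^{-1}+8\theta$. By the Azuma-Hoeffding inequality, the average of the $\chi_t$ exceeds the average of their conditional means by more than $\theta$ with probability at most $e^{-2T\theta^2}\le\zeta/(8B)$. Hence, except with probability $\zeta/(4B)$, all the $\Psi_t$ are accurate and
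\begin{equation}\label{eq:chi}
\frac1T\sum_t\chi_t\le\frac1{1+\nu}+9\theta .
\end{equation}
These failure probabilities sum to at most $\zeta/2$ over $B=n,2n,4n,\dots$. Assume that no failure occurs.

For $0\preceq G\preceq I$ we have $e^{\theta G}\preceq I+(\theta+\theta^2)G$. The Golden-Thompson inequality therefore gives $\tr E_t\le(1+(\theta+\theta^2)\chi_t)\tr E_{t-1}$. With~\eqref{eq:chi} and $\log(4n)\le\theta^2T$, this yields
$$
\frac{\log\Psi_T}{\theta T}\le\frac{\log(4n)}{\theta T}+\frac{1+\theta}T\sum_t\chi_t\le\frac1{1+\nu}+11\theta .
$$
Let $\lambda=\lambda_{\min}(M(\bar w))$. The matrix inverse is operator convex, so $G(\bar w)\preceq\frac1T\sum_tG(w^{(t)})$. Comparing largest eigenvalues, we conclude that
\begin{equation}\label{eq:sandwich}
\frac1{1+\lambda}\le\frac{\log\Psi_T}{\theta T}\le\frac1{1+\nu}+11\theta .
\end{equation}
Once $B\ge R_*$, the right side is below $2/3$. Since the search starts at $n\le R_*$, it stops with $\nu<2$. When it stops, the first inequality gives $\lambda\ge1/2$, and~\eqref{eq:sandwich} then implies
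$$
\nu-\lambda\le11\theta(1+\nu)(1+\lambda)\le99\theta\lambda .
$$
Therefore
$$
R(p)=\frac{|\bar w|}\lambda\le(1+2\theta)\frac\nu\lambda R_*\le(1+2\theta)(1+99\theta)R_*\le(1+\varepsilon)R_* .
$$
The calls were counted in Section~\ref{sec:run}.
\end{proof}

It remains to verify the test solver.

\begin{lemma}\label{lem:test}
\textsc{Test}, implemented as in Section~\ref{sec:run}, is a test solver with accuracy $\delta$ and width $(16\log m+64)/\delta$.
\end{lemma}

\begin{proof}
The Check step enforces the width. For the accuracy we first consider the ideal run, in which the hits have exactly the prescribed law and nothing is aborted.

\emph{The objective.} Put $H_s=I+M(w+\beta q_s)$ and $\widehat H_s=I+(W-1)a_{i_s}a_{i_s}^T$. Then $x_{s+1}=x_s+\alpha(z-\widehat H_sx_s)$, the conditional mean of $\widehat H_s$ is $H_s$, and $I\preceq\widehat H_s\preceq WI$. It follows that $\|x_{s+1}\|_2\le(1-\alpha)\|x_s\|_2+\alpha$, so all iterates lie in the unit ball. Also $\widehat H_s^2\preceq W\widehat H_s$, so
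$$
\E\|z-\widehat H_sx_s\|_2^2\le2W\big(1+\E\,x_s^TH_sx_s\big).
$$
Let $Q=\frac1S\sum_s\E\,x_s^TH_sx_s$. For a fixed vector $y$, expand $\|x_{s+1}-y\|_2^2$ and sum over $s$ to get
\begin{equation}\label{eq:sgd}
\frac2S\sum_s\E\pr{z-H_sx_s}{y-x_s}\le\frac{\|y\|_2^2}{\alpha S}+2\alpha W(1+Q)\le\frac\delta4\|y\|_2^2+\frac\delta{12}(1+Q).
\end{equation}
For $y=0$ the left side is at least $2Q-2$, which shows that $Q\le2$. Now take $y=x^\circ$, so that the right side is at most $\delta/2$. By concavity in $x$, and because $q_s$ is a probability vector,
$$
2\pr{z-H_sx_s}{x^\circ-x_s}\ge L(x^\circ;w+\beta q_s,z)-L(x_s;w+\beta q_s,z)\ge f_\beta(w,z)-L(x_s;w,z).
$$
Averaging and using concavity again gives $\E L(\bar x;w,z)\ge f_\beta(w,z)-\delta/2$.

\emph{The residuals.} We have $\sum_s\E\pr{q_s}{\mu_s}\le Q\le2$. By the definition of $q_s$,
\begin{equation}\label{eq:hits}
\sum_s\E\frac{\pr{v_s}{\mu_s}}{|v_s|}\le4\qquad\text{and}\qquad\sum_s\E|\mu_s|\le4m .
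\end{equation}
A Poisson variable $Z$ with mean $\mu\le1$ satisfies $\E2^Z=e^\mu\le1+2\mu$ and $\E2^{-Z}=e^{-\mu/2}$. Our means are at most $\beta/S\le1$. The first formula, Jensen's inequality and~\eqref{eq:hits} give $\E\log|v_S|\le\log m+8$. Put $\Lambda_i=\sum_s\mu_s[i]$. The second formula, applied one step at a time, gives $\E\big(e^{\Lambda_i/2}/v_S[i]\big)=1$. Since
$$
\tfrac12\max_i\Lambda_i\le\log|v_S|+\log\sum_i\frac{e^{\Lambda_i/2}}{v_S[i]},
$$
we obtain $\E\max_i\Lambda_i\le4\log m+16$. By convexity $\beta\pr{a_i}{\bar x}^2\le\Lambda_i$, so $\beta\|A\bar x\|_\infty^2>\kappa$ has probability at most $\delta/4$. As $L\le1$ and $L(0;w,z)=0$, the output $x$ of the ideal run satisfies $\E L(x;w,z)\ge f_\beta(w,z)-3\delta/4$.

\emph{The sketch.} Call an iterate $x_s$ good if $\|\Phi_uA_ux_s\|_2^2$ is within a factor $e^\rho$ of $\|A_ux_s\|_2^2$ at every node $u$. For a good iterate and a node $u$ of height $k$ with children $u'$ and $u''$,
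$$
U_{u'}+U_{u''}\le e^{2\rho(k-1)+\rho}\|A_ux_s\|_2^2\le U_u,\qquad U_{\rm root}\le e\|Ax_s\|_2^2 .
$$
A particle then reaches leaf $i$ with probability $U_i/U_{\rm root}$. By Poisson thinning, the numbers of hits are independent Poisson variables with exactly the means $\mu_s[i]$.

For each fixed $\Phi$ we can thus couple the two runs so that they agree until an iterate is not good or the particle limit is exceeded. The ideal run is independent of $\Phi$. By Lemma~\ref{lem:JL} and a union bound over its $S$ iterates and fewer than $4m$ nodes, all its iterates are good except with probability $\delta/8$. By~\eqref{eq:hits}, the expected number of particles released before the first iterate that is not good is at most $4em$. This number exceeds $90m/\delta$ with probability at most $\delta/8$. The outputs therefore differ with probability at most $\delta/4$. Both satisfy $0\le L\le1$, and the claim follows.
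\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ have full column rank and rows of norm at most one, and let $\varepsilon,\zeta\in(0,1)$. With probability at least $1-\zeta$, \textsc{Design} with the solver \textsc{Test} returns a distribution $p$ with $R(p)\le(1+\varepsilon)R_*$ after
$$
(mn+nR_*)\cdot\mathrm{poly}\big(\varepsilon^{-1}\log(mR_*/\zeta)\big)
$$
operations. The value $R_*$ need not be known.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:test}, Theorem~\ref{thm:reduction} applies. While $B<2R_*$, each call to \textsc{Test} costs $\tO(mn+nR_*)$ by~\eqref{eq:cost}, and so does each attempt at a linear solve. An attempt succeeds with probability at least $1/2$. Except with probability $\zeta/2$, the $\tO(1)$ linear solves therefore need $\tO(1)$ attempts in all.
\end{proof}

\noindent\textbf{Remark.} The polynomial has high degree, and we have not tried to reduce it. Theorem~\ref{thm:main} is a statement about complexity; we make no claim about practical speed.

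\medskip
We next compare the computed distribution with adaptive rules. The comparison follows from duality and the rounding argument of~\cite{NRT99}.

\begin{corollary}\label{cor:adaptive}
Let $A$ have unit rows, and let $p$ be as in Theorem~\ref{thm:main}. For every consistent right-hand side and every $x_0$, the randomized Kaczmarz method with distribution $p$ halves the root mean square error in $\lceil(1+\varepsilon)R_*\log4\rceil$ projections. Conversely, for every consistent right-hand side there is an $x_0\ne x_\star$ from which no sequence of fewer than $R_*/(16\log2m)$ projections halves the error.
\end{corollary}

\begin{proof}
The first statement is~\eqref{eq:SV}. For the second, the minimax theorem provides $X\succeq0$ with $\tr X=1$ and $a_i^TXa_i\le1/R_*$ for all $i$. If $y\sim N(0,X)$, then~\eqref{eq:max} gives $\E\|Ay\|_\infty^2\le(\ell/R_*)\E\|y\|_2^2$. We may thus fix $y\ne0$ with $\|Ay\|_\infty^2\le(\ell/R_*)\|y\|_2^2$ and take $x_0=x_\star+y$.

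A projection onto equation $i$ leaves the part of $x_k-x_0$ orthogonal to $a_i$ unchanged, and sets its component along $a_i$ to $-\pr{a_i}y$. Hence $\|x_k-x_0\|_2^2\le k(\ell/R_*)\|y\|_2^2$ for every choice of indices. Halving the error requires $\|x_k-x_0\|_2\ge\|y\|_2/2$, and so $k\ge R_*/(4\ell)$.
\end{proof}

\noindent\textbf{Remarks. 1.} The lower bound applies to the greedy rule, to the rule of~\cite{EN11}, and to rules that know the solution. It concerns the worst starting point, and an adaptive rule can be much faster from particular ones.

\textbf{2.} The logarithm cannot be removed. If the rows form a $\frac12$-net of the sphere with $m\le5^n$, then one greedy projection halves any error, while $R_*\ge n\ge\log_5m$.

\section{Ill-Conditioned and Sparse Systems}\label{sec:other}

We now apply Theorem~\ref{thm:reduction} with other solvers. Besides the conjugate gradient method and accelerated gradient descent~\cite{N04}, we use the following results. The randomized algorithms among them succeed with high probability.

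\begin{itemize}
\item For an $m'\times n$ matrix $C$, the function $\|Cx-c\|_1$ can be minimized to additive error $\delta$ in $m'n+n^{2.5}$ operations, times a factor polylogarithmic in $m'$, $1/\delta$ and the size of the entries~\cite{BLL21}. The same bound holds for least squares, by sketched preconditioning~\cite{NN13}.
\item In a network with $m'$ arcs and polynomially bounded integer data, an exact minimum cost flow can be found in time $(m')^{1+o(1)}$~\cite{CKL22}. Optimal vertex potentials are shortest path distances in its residual network, and can be found in nearly linear time~\cite{BNW22}.
\item Symmetric diagonally dominant systems can be solved in nearly linear time, with logarithmic dependence on the accuracy~\cite{ST14}.
\end{itemize}

For a connected graph with $m$ edges and edge lengths $d_{uv}\ge\sqrt2$, take the rows $(e_u-e_v)/d_{uv}$, where $e_u$ is a coordinate vector. Then $M(p)$ is a weighted Laplacian, and we let $1/R(p)$ be its second smallest eigenvalue. Problem~\eqref{eq:Rstar} becomes the fastest mixing Markov process problem of Sun, Boyd, Xiao and Diaconis~\cite{SBXD06}. When all lengths are $\sqrt2$, a Kaczmarz step for $Ax=0$ averages the values at the ends of an edge, so the problem asks for the best edge probabilities for gossip.

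\begin{theorem}\label{thm:other}
With probability at least $1-\zeta$, a distribution with $R(p)\le(1+\varepsilon)R_*$ can be computed in
\begin{enumerate}
\item[(a)] $\tO(\nnz(A)\sqrt{R_*})$ operations;
\item[(b)] $\tO(mn+n^{2.5})$ operations;
\item[(c)] $\tO(m^{1+o(1)})$ operations, for a connected graph with polynomially bounded edge lengths.
\end{enumerate}
\end{theorem}

\begin{proof}
The linear solves take the stated time by conjugate gradients in (a), by least squares in (b) and by~\cite{ST14} in (c). As before, they are checked and repeated if necessary. It remains to give test solvers, and we assume that $\|z\|_2=1$.

For (a), let $q=\max\{2,\log m\}$, so that $\|Ax\|_\infty\le\|Ax\|_q\le e\|Ax\|_\infty\le e\|x\|_2$. The function
$$
L(x;w,z)-e^{-2}\beta\|Ax\|_q^2
$$
has maximum at least $f_\beta(w,z)$. It is $2$-strongly concave. Since $\|\cdot\|_q^2$ is $2(q-1)$-smooth in the $\ell_q$ norm, its gradient is $2(1+|w|+q\beta)$-Lipschitz. Accelerated gradient descent maximizes it to within $\delta$ in $\tO(\sqrt{R_*})$ products with $A$ and $A^T$. We return $0$ if the value found is negative. Then $e^{-2}\beta\|Ax\|_\infty^2\le L(x;w,z)\le1$, so the width is $e^2$.

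For (b) and (c), we approximate the squares by a piecewise linear function. Put $t_0=(\delta/(n+|w|))^{1/2}$. Let $\phi$ interpolate $t^2$ linearly between the nodes $0,\pm t_0,\pm(1+\delta)t_0,\dots$, up to the first pair of magnitude at least $3$, and extend its outer pieces linearly. Then $\phi$ is even and convex, has $\tO(1)$ pieces, and satisfies
$$
t^2\le\phi(t)\le(1+\delta)t^2+t_0^2\quad(|t|\le3),\qquad\phi(t)\ge3|t|\quad(|t|\ge3).
$$
With $\tau=\beta^{-1/2}$, define
$$
P(x)=\sum_j\phi(x[j])+\sum_iw[i]\phi(\pr{a_i}x)+\frac2\tau\sum_i\big(|\pr{a_i}x|-\tau\big)_+-2\pr zx .
$$
The first sum is at least $\min\{\|x\|_2^2,3\|x\|_2\}$, so
\begin{equation}\label{eq:coercive}
P(x)\ge\|x\|_2\quad\text{whenever }\|x\|_2\ge3 .
\end{equation}
Suppose that $P(x)\le\min P+\delta$. Since $P(0)=0$, we have $P(x)\le1$ and hence $\|x\|_2<3$. It follows that
$$
P(x)\ge-L(x;w,z)+\frac2\tau\big(\|Ax\|_\infty-\tau\big)_+ .
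$$
As $L\le1$, this gives $\|Ax\|_\infty\le2\tau$. Moreover, \eqref{eq:xo} shows that $\|Ax^\circ\|_\infty\le\tau$ and $P(x^\circ)\le-L(x^\circ;w,z)+2\delta$. Therefore $L(x;w,z)\ge f_\beta(w,z)-3\delta$.

Now take any algorithm that minimizes $P$ to within $\delta$ with probability at least $1-\delta$; this probability can be reached by keeping the best of several runs. Replace its output by $0$ unless $\|Ax\|_\infty\le2\tau$ and $L(x;w,z)\ge0$. Since $f_\beta\le1$, the result is a test solver with accuracy $4\delta$ and width $4$.

An even convex piecewise linear function is a constant plus a nonnegative combination of functions $|t-t_k|$. Up to a constant, then,
\begin{equation}\label{eq:l1}
P(x)=\sum_kc_k\big|\pr{\tilde a_k}x-t_k\big|-2\pr zx ,
\end{equation}
where there are $\tO(m)$ terms and each $\tilde a_k$ is a row of $A$ or a coordinate vector. All the data are bounded by a polynomial in $m$, $R_*$ and $1/\varepsilon$. For (b), replace $-2\pr zx$ by $2|\pr zx-3|-6$. This does not change $P$ on the ball of radius $3$ and does not decrease it elsewhere. The result is an $\ell_1$ regression problem, which proves (b).

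For (c), we run \textsc{Design} in the subspace orthogonal to the constant vectors, where $A$ is injective and $R_*$ is polynomial in $m$. For $z$ in this subspace, projecting $x$ onto it preserves $Ax$ and does not decrease $L$. We may therefore minimize $P$ over all $x$. Add a ground vertex with value $0$. After rescaling, each term of the sum in~\eqref{eq:l1} has the form $c_k|x[u]-x[v]-t_k|$. Minimizing $P$ is then the linear programming dual of a minimum cost flow problem. Arc $k$ carries a flow in $[-c_k,c_k]$ at unit cost $t_k$, the demands are $2z$, and the ground vertex absorbs any imbalance. The optimal potentials minimize $P$.

Round $c_k$, $t_k$ and $z$ to a grid of inverse polynomial spacing, fine enough that $P(x)$ changes by at most $\frac\delta{10}(1+\|x\|_2)$ for every $x$. By~\eqref{eq:coercive}, both the original and the rounded function have their minimizers in the ball of radius $3$. A minimizer of the rounded function thus minimizes $P$ to within $\delta$. After scaling, the rounded flow problem has $\tO(m)$ arcs and polynomially bounded integer data, which proves (c).
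\end{proof}

We do not know whether the term $mn$ in Theorem~\ref{thm:main} can be replaced by $\nnz(A)$. By Theorem~\ref{thm:reduction}, it would suffice to achieve this for the test problem~\eqref{eq:f} and the linear solves.

\end{document}
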